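# On the stability of Pareto solutions under almost every linear perturbation in nonconvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a random linear perturbation makes the solution set of a nonconvex vector optimization problem stable. The answer depends on the number $m$ of objectives. For $m=2$, with arbitrary lower semicontinuous objectives and an arbitrary closed constraint set, almost every solvable perturbed problem has a lower semicontinuous weak Pareto solution map, and its strict Pareto solutions are dense among the weak ones. For every $m\ge3$ this is false: we construct a coercive problem whose Pareto and weak Pareto solution maps fail to be lower semicontinuous at almost every small perturbation. The objectives in this construction can be of class $C^{m-2,\gamma}$ for any $\gamma<1$. On the other hand, $C^{m+1}$ data give almost everywhere stability in any number of variables.

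**Mathematics Subject Classification:** 90C29 · 90C31 · 90C26 · 49J53 · 58K30

## 1 Introduction

The data of a multicriteria model are rarely known exactly. It is therefore important to know whether its solutions survive a small change of the objectives. We consider the family of problems

$$\mathrm{Min}_{\mathbb R^m_+}\{f^u(x):=f(x)-ux\;:\;x\in X\},\tag{VP$_u$}$$

where $m\ge2$, the set $X\subset\mathbb R^n$ is nonempty and closed, the components $f_1,\dots,f_m\colon\mathbb R^n\to\mathbb R$ of $f$ are lower semicontinuous (lsc), and $u\in\mathbb R^{m\times n}$. The Pareto and weak Pareto solution sets are denoted by $\mathrm{Sol}(u)$ and $\mathrm{Sol}^w(u)$.

The existence of solutions is governed by the behavior of the data at infinity; see, for example, [12, 14]. Nghi, Kien and Tuyen [17] worked under the condition

$$f_i^\infty(v)>0\quad\text{for all } v\in X^\infty\setminus\{0\},\ i=1,\dots,m,\tag{1}$$

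where $X^\infty$ is the asymptotic cone and $f_i^\infty$ the asymptotic function. They proved that $\mathrm{Sol}^w(u)$ is then nonempty and compact for small $u$, and that $\mathrm{Sol}^w$ is upper semicontinuous (usc) at $0$. The survival of solutions, however, is expressed by *lower* semicontinuity. This is obtained in [17, Theorem 4.2] when $\mathrm{Sol}^w(0)$ is a singleton, which forces one point to minimize all the objectives. What happens when the objectives conflict?

Lower semicontinuity can fail at individual parameters, so one asks whether it is typical. In the sense of Baire category it is, by Fort's theorem [7]; see Yu [22]. This says nothing about a parameter drawn at random. Statements valid for almost every parameter are known for semi-algebraic maps [3] and, concerning the topology of the Pareto set, for smooth strongly convex problems [8]. For one objective no such structure is needed, because the optimal value is concave in $u$ and hence differentiable almost everywhere. A related argument treats almost every weighted sum [15].

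The main difficulty in the vector case is that the solution set is swept out by a continuum of scalar problems, whose exceptional null sets cannot be added up. Some of these problems have several minimizers, because branches of a nonconvex Pareto front cross, and the crossings persist under perturbation. One has to control all these ties simultaneously. Our contributions are as follows.

- For **two objectives**, no assumption is needed. For almost every $u$, either $\mathrm{Sol}^w(u)=\emptyset$, or $\mathrm{Sol}$ and $\mathrm{Sol}^w$ are lsc at $u$ and $\mathrm{Sol}^w(u)$ is the closure of the set of strict Pareto solutions (Theorem 3.2). For general $m$, the exceptional part of the front has $(m-2)$-dimensional measure zero (Theorem 3.1).

- For **any number of objectives**, the same stability holds if the data are of class $C^{m+1}$, or admit a $C^{m+1}$ stratification (Theorem 4.1). The order of differentiability does not depend on $n$.

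- For **three or more objectives**, stability can fail at *almost every* small $u$, even under (1) and with data of class $C^{m-2,\gamma}$, for any $\gamma<1$ (Theorem 5.1). Thus almost everywhere stability holds for all problems exactly when $m\le2$, and the smoothness in Theorem 4.1 is optimal up to two derivatives.

Geometrically, these are results on the shadows of the epigraph of $f$. For convex bodies, the corresponding theory goes back to Ewald, Larman and Rogers [5]. For $C^\infty$ manifolds it is due to Mather [16], and Ichiki [9, 10, 11] developed it for linear perturbations and finite differentiability.

Section 2 collects the background. Section 3 treats lsc objectives and Section 4 the smooth case. The unstable problems are constructed in Section 5, and the last section gives conclusions.

## 2 Preliminaries

We write $\mathbf 1:=(1,\dots,1)\in\mathbb R^m$ and $\|u\|:=\max_i\|u_i\|$, where $u_i$ are the rows of $u$. Inequalities between vectors are componentwise. The unit simplex of $\mathbb R^m$ is $\Lambda$, and $\mathcal H^k$ is the $k$-dimensional Hausdorff measure; $\mathcal H^0$ counts points. A set-valued map $F$ is lsc at $u$ if $F(u)\neq\emptyset$ and every open set meeting $F(u)$ meets $F(u')$ for all $u'$ near $u$.

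**Definition 2.1.** A point $x\in X$ is:

(i) a *weak Pareto solution* of (VP$_u$) if no $y\in X$ satisfies $f^u(y)<f^u(x)$;

(ii) a *Pareto solution* if $y\in X$ and $f^u(y)\le f^u(x)$ imply $f^u(y)=f^u(x)$;

(iii) a *strict Pareto solution*, written $x\in\mathrm{Sol}^s(u)$, if $y\in X$ and $f^u(y)\le f^u(x)$ imply $y=x$.

Put

$$\rho(u):=\liminf_{x\in X,\ \|x\|\to\infty}\frac{\max_if_i^u(x)}{\|x\|},\qquad \Omega:=\{u:\rho(u)>0\},$$

with $\rho\equiv+\infty$ if $X$ is bounded. Condition (1) implies $0\in\Omega$.

**Lemma 2.1.** *The set $\Omega$ is open, and $\mathrm{Sol}^w(u)=\emptyset$ for almost every $u\notin\Omega$.*

*Proof.* Since $\rho(u')\ge\rho(u)-\|u-u'\|$, the sets $\{\rho>0\}$ and $\{\rho<0\}$ are open. If $\rho(u)<0$, all objectives tend to $-\infty$ along a feasible sequence, so $\mathrm{Sol}^w(u)=\emptyset$.

If $\rho(u)=0$, choose a sequence realizing the lower limit with $x_k/\|x_k\|\to v$. Then $\rho(u+\tau\mathbf 1v^T)\le-\tau$ for $\tau>0$, so the open ball of radius $\tau$ around $u+\tau\mathbf 1v^T$ misses $\{\rho=0\}$. This closed set therefore has no density point and is null. ∎

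We use the scalarization of [18]:

$$V(u,a):=\inf_{x\in X}\max_i\big(f_i^u(x)-a_i\big),\qquad a\in\mathbb R^m.$$

Its set of minimizers is denoted by $S(u,a)$. For a closed ball $Q$ meeting $X$, let $V_Q(u,a)$ be the same infimum over $X\cap Q$. The function $V_Q$ is finite and Lipschitz. Replacing $a$ by $a+\tau\mathbf 1$ subtracts $\tau$ from $V$ and $V_Q$ and does not change the minimizers.

**Lemma 2.2.** *On $\Omega\times\mathbb R^m$ the following statements hold:*

*(a) $V$ is locally Lipschitz, and $S$ is usc with nonempty compact values.*

*(b) $S(u,a)$ is contained in $\mathrm{Sol}^w(u)$ and meets $\mathrm{Sol}(u)$. If it is a singleton, its element is a strict Pareto solution.*

*(c) If $x\in\mathrm{Sol}^w(u)$ and $a=f^u(x)$, then $V(u,a)=0$ and $S(u,a)=\{y\in X:f^u(y)\le a\}$.*

*Proof.* Near a point of $\Omega\times\mathbb R^m$ the scalar problems are uniformly coercive. Their minimizers thus exist and lie in one ball $Q$, and $V=V_Q$. The scalar objective is jointly lsc and $V$ is continuous, so $S$ has a closed graph. This proves (a). A minimizer of $\sum_if_i^u$ on $S(u,a)$ is a Pareto solution. The remaining assertions follow from the definitions. ∎

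Hence $\Omega$ is, up to a null set, the set of parameters for which (VP$_u$) is solvable.

**Definition 2.2.** A parameter $u\in\Omega$ is *stable* if $\mathrm{Sol}^w(u)=\mathrm{cl}\,\mathrm{Sol}^s(u)$.

The name is justified by the next statement, which is of a familiar type; compare [1].

**Proposition 2.1.** *If $u$ is stable, then $\mathrm{Sol}(u')$ and $\mathrm{Sol}^w(u')$ converge to $\mathrm{Sol}^w(u)$ in the Painlevé–Kuratowski sense as $u'\to u$. In particular, both maps are lsc at $u$.*

*Proof.* Let $x\in\mathrm{Sol}^s(u)$ and $a=f^u(x)$, so that $S(u,a)=\{x\}$. By Lemma 2.2, the sets $S(u',a)$ contain Pareto solutions and shrink to $x$ as $u'\to u$. So the inner limit of $\mathrm{Sol}(u')$ contains $\mathrm{cl}\,\mathrm{Sol}^s(u)$.

Conversely, let $u^k\to u$ and $\mathrm{Sol}^w(u^k)\ni x_k\to x$. If $f^u(y)<f^u(x)$ for some $y\in X$, lower semicontinuity gives $f^{u^k}(y)<f^{u^k}(x_k)$ for large $k$, which is impossible. So the outer limit of $\mathrm{Sol}^w(u')$ lies in $\mathrm{Sol}^w(u)$. ∎

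Besides Rademacher's theorem, we need four classical facts.

**(F1) Area and coarea formulas** [6, 3.2.3, 3.2.11]. If $g\colon\mathbb R^{N+k}\to\mathbb R^N$ is Lipschitz, $k\ge0$, and $Z$ is measurable, then $\int\mathcal H^k(Z\cap g^{-1}(y))\,dy=\int_ZJg$. The Jacobian $Jg$ vanishes where $Dg$ is not onto.

**(F2) Sard's theorem** [19]. The critical values of a $C^r$ map from a second countable $C^r$ manifold $W$ to $\mathbb R^N$ form a null set if $r>\max\{0,\dim W-N\}$.

**(F3) Generalized gradients** [2, 2.1.2, 2.5.1]. Let $g$ be Lipschitz and let $\partial g(a)$ be the convex hull of all limits of gradients at points tending to $a$. Every cluster value of $(g(a+\tau z)-g(a))/\tau$ as $\tau\downarrow0$ equals $\langle\xi,z\rangle$ for some $\xi\in\partial g(a)$.

**(F4) Extension and regularized distance** [20, Chapter VI, Theorems 4 and 2]. Let $Y\subset\mathbb R^d$ be compact and $\kappa=k+\gamma$ with $k\in\mathbb N$, $0<\gamma<1$. A function on $Y$ with $|h(y)-h(y')|\le C\|y-y'\|^\kappa$ extends to a $C^{k,\gamma}$ function on $\mathbb R^d$ whose derivatives of orders $0,\dots,k$ are bounded and whose derivatives of orders $1,\dots,k$ vanish on $Y$. There is also a function $\Delta_Y$, comparable to $\mathrm{dist}(\cdot,Y)$ and smooth off $Y$, with $\|D^j\Delta_Y\|\le C_j\,\mathrm{dist}(\cdot,Y)^{1-j}$ for all $j$.

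## 3 The solution stability for lower semicontinuous objectives

Let $\Pi:=\{a\in\mathbb R^m:a_m=0\}$. For $u\in\Omega$, the set of *ties* is

$$T(u):=\{a\in\Pi: S(u,a)\text{ has at least two points}\}.$$

We call $x$ *accessible* for $u$ if every neighborhood of $x$ contains $S(u,a)$ for some $a$.

**Theorem 3.1.** *For almost every $u\in\Omega$ the following statements hold:*

*(a) $T(u)$ has $\sigma$-finite $\mathcal H^{m-2}$ measure, and every accessible point belongs to $\mathrm{cl}\,\mathrm{Sol}^s(u)$.*

*(b) For $\mathcal H^{m-2}$-almost every $a\in T(u)$, the set $S(u,a)$ has exactly two points, and both are accessible.*

*(c) $\mathcal H^{m-2}\big(f^u(\mathrm{Sol}^w(u)\setminus\mathrm{cl}\,\mathrm{Sol}^s(u))\big)=0$.*

*Proof.* Consider an ordered pair $(Q,Q')$ of disjoint closed balls with rational centers and radii, both meeting $X$. Choose $v\in\mathbb R^n$ with $\langle v,x-x'\rangle\ge1$ for all $x\in Q$, $x'\in Q'$. Write $u=\hat u+s\mathbf 1v^T$, where $s\in\mathbb R$ and $\hat u$ belongs to the orthogonal complement $U$ of $\mathbf 1v^T$.

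The Lipschitz function $V_Q-V_{Q'}$ decreases by at least $\tau$ when $s$ increases by $\tau>0$. Hence there is a Lipschitz function $h\colon U\times\Pi\to\mathbb R$ such that

$$\operatorname{sign}\big(V_Q(u,a)-V_{Q'}(u,a)\big)=\operatorname{sign}\big(h(\hat u,a)-s\big).\tag{2}$$

For $\zeta=(\hat u,a)$ put

$$\mathbf u(\zeta):=\hat u+h(\zeta)\mathbf 1v^T,\qquad \mathbf b(\zeta):=a+V(\mathbf u(\zeta),a)\mathbf 1.$$

The map $\mathbf b$ is defined and locally Lipschitz on the open set $O:=\mathbf u^{-1}(\Omega)$. Let $N$ be the set of $\zeta\in O$ at which $h$ or $\mathbf b$ is not differentiable, or $\nabla_ah=0$. The Jacobian of $\mathbf u$ vanishes almost everywhere on $N$, and $\dim(U\times\Pi)=mn+m-2$. By (F1), for almost every $u$,

$$\mathbf u^{-1}(u)\text{ has }\sigma\text{-finite }\mathcal H^{m-2}\text{ measure},\qquad\mathcal H^{m-2}(N\cap\mathbf u^{-1}(u))=0.\tag{3}$$

Fix $u\in\Omega$ satisfying (3) for all of the countably many pairs $(Q,Q')$.

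(a): If $a\in T(u)$, then $S(u,a)$ meets both balls of some pair. For every such pair, $V_Q=V_{Q'}$ at $(u,a)$, and so $\zeta=(\hat u,a)\in\mathbf u^{-1}(u)$. The first assertion follows from (3). In particular, $T(u)$ has empty interior in $\Pi$.

Let $x$ be accessible and let $G$ be an open neighborhood of $x$. The set $\{a\in\Pi:S(u,a)\subset G\}$ is nonempty and open, so it contains a point outside $T(u)$. By Lemma 2.2(b), $G$ meets $\mathrm{Sol}^s(u)$.

(b): By (3), we may assume that $a\in T(u)$ and that $\zeta=(\hat u,a)\notin N$ for every pair whose two balls meet $S(u,a)$.

**Claim 1.** *$S(u,a)$ has only two points.*

Fix one such pair and let $L\subset\mathbb R^{m\times n}\times\mathbb R^m$ be the range of $D(\mathbf u,\mathbf b)(\zeta)$. Since $\hat u$ and $a$ are linear functions of $(\mathbf u,\mathbf b)$, we have $\dim L=mn+m-2$. Since $\nabla_ah\ne0$, the space $L$ projects onto $\mathbb R^{m\times n}$. Therefore $L_0:=\{\dot b:(0,\dot b)\in L\}$ has dimension $m-2$.

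Let $x\in S(u,a)$ and put $\Psi_x(\zeta'):=\mathbf u(\zeta')x+\mathbf b(\zeta')$. Then $f(x)\le\Psi_x(\zeta)$. By the definition of $V$, no $\zeta'\in O$ satisfies $f(x)<\Psi_x(\zeta')$. Hence $\mathbf 1$ is not in the range of $D\Psi_x(\zeta)$, and there is $\lambda_x\ne0$ with

$$\langle\lambda_x,\dot ux+\dot b\rangle=0\quad\text{for all }(\dot u,\dot b)\in L.\tag{4}$$

In particular, $\lambda_x$ lies in the plane $L_0^\perp$.

Suppose that $x_1,x_2,x_3\in S(u,a)$ are distinct. Choose $w\in\mathbb R^n$ such that the numbers $\langle w,x_j\rangle$ are distinct. Choose a linear map $A\colon\mathbb R^m\to\mathbb R^m$ with $(zw^T,Az)\in L$ for all $z$. By (4),

$$A^T\lambda_{x_j}=-\langle w,x_j\rangle\lambda_{x_j},\qquad j=1,2,3.$$

These are eigenvectors for distinct eigenvalues, so they are linearly independent. They cannot lie in a plane, a contradiction.

**Claim 2.** *Both points of $S(u,a)$ are accessible.*

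Write $S(u,a)=\{x,x'\}$. Choose a pair with $x\in\mathrm{int}\,Q$, $x'\in\mathrm{int}\,Q'$ and $Q$ as small as we wish. Since $\nabla_ah(\zeta)\neq0$, there are $a'$ arbitrarily near $a$ with $h(\hat u,a')<s$. By (2), $V_Q(u,a')<V_{Q'}(u,a')$. Upper semicontinuity gives $S(u,a')\subset Q\cup Q'$, and hence $S(u,a')\subset Q$. The same argument applies to $x'$.

(c): Let $x\in\mathrm{Sol}^w(u)\setminus\mathrm{cl}\,\mathrm{Sol}^s(u)$ and $a:=f^u(x)-f_m^u(x)\mathbf 1$. By Lemma 2.2, $x\in S(u,a)$ and $a\in T(u)$. By (a), $x$ is not accessible, so $a$ belongs to the exceptional set in (b). Finally, $f^u(x)=a+V(u,a)\mathbf 1$ is a Lipschitz function of $a$. ∎

**Theorem 3.2 (Two objectives).** *Let $m=2$. For almost every $u\in\mathbb R^{2\times n}$, either $\mathrm{Sol}^w(u)=\emptyset$ or the following statements hold:*

*(a) $u$ is stable. In particular, $\mathrm{Sol}$ and $\mathrm{Sol}^w$ are lsc at $u$.*

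*(b) For every $a\in\mathbb R^2$, the set $S(u,a)$ has at most two points.*

*(c) All but countably many weak Pareto solutions are strict Pareto solutions.*

*Proof.* An $\mathcal H^0$-null set is empty, and a set of $\sigma$-finite $\mathcal H^0$ measure is countable. The conclusions now follow from Theorem 3.1, Lemmas 2.1 and 2.2, and Proposition 2.1. ∎

**Remark 3.1.** Under (1), $\mathrm{Sol}^w$ is compact-valued and usc at every small $u$, by [17, Lemma 4.1 and Theorem 4.1]. For two objectives it is therefore continuous in the Hausdorff metric at almost every small $u$, with no restriction on the size or shape of the solution set.

## 4 The smooth case

Let $E:=\{(x,y)\in X\times\mathbb R^m:y\ge f(x)\}$ and $\pi_u(x,y):=y-ux$. Then $\pi_u(E)=f^u(X)+\mathbb R^m_+$ and $\pi_u^T\lambda=(-u^T\lambda,\lambda)$.

**Definition 4.1.** The data $(f,X)$ are *$C^r$-stratified* if $E$ has a locally finite partition into $C^r$ submanifolds, called strata, satisfying Whitney's condition (a): if $p_k\to p$ in $E$, $\nu_k\to\nu$, and $\nu_k$ is normal at $p_k$ to the stratum of $p_k$, then $\nu$ is normal at $p$ to the stratum of $p$.

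This holds when $f$ is $C^r$ and $X$ is $\mathbb R^n$, a polyhedron or a closed $C^r$ submanifold, because $(x,z)\mapsto(x,f(x)+z)$ maps $X\times\mathbb R^m_+$ diffeomorphically onto $E$. It also holds for all semi-algebraic data [4].

The key step is a result on generic projections.

**Lemma 4.1.** *Let $\mathcal M$ be a countable family of $C^{m+1}$ submanifolds of $\mathbb R^n\times\mathbb R^m$. Almost every $u$ has the following property. Let $p_j\in M_j\in\mathcal M$, $j=1,\dots,k$, be distinct points with the same image under $\pi_u$. If $\lambda_j\ne0$ and $\pi_u^T\lambda_j\perp T_{p_j}M_j$ for each $j$, then $\lambda_1,\dots,\lambda_k$ are linearly independent.*

*Proof.* Let $\Sigma$ be the disjoint union, over $M\in\mathcal M$, of the sets

$$\{(u,p,\lambda):p\in M,\ \|\lambda\|=1,\ \pi_u^T\lambda\perp T_pM\}.$$

The triples $(p,\eta,\lambda)$ with $(\eta,\lambda)\perp T_pM$ and $\|\lambda\|=1$ form a $C^m$ manifold of dimension $n+m-1$. The equation $u^T\lambda=-\eta$ has rank $n$ with respect to $u$. Hence $\Sigma$ is a $C^m$ manifold of dimension $mn+m-1$.

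Identify $\mathcal A:=\mathbb R^{m\times n}\times\mathbb R^m$ with the space of affine maps $A\colon\mathbb R^n\to\mathbb R^m$, and write $A'$ for the linear part of $A$. Define $F\colon\Sigma\to\mathcal A$ by $F(u,p,\lambda):=(u,\pi_up)$. For $\sigma=(u,(x,y),\lambda)\in\Sigma$, let $C_\sigma\subset\mathcal A^*$ be the annihilator of the range of $DF(\sigma)$. We record two facts about it.

First, along a curve in $\Sigma$, the vector $b=y-ux$ satisfies $\dot ux+\dot b=\pi_u\dot p\perp\lambda$. So $C_\sigma$ contains the functional

$$\omega_\sigma(A):=\langle\lambda,A(x)\rangle.$$

Second, we stay in $\Sigma$ if we fix $p,\lambda$ and move $u$ in a direction $\dot u$ with $\dot u^T\lambda=0$. Thus every $T\in C_\sigma$ vanishes on $\{A:A(x)=0,\ \lambda^TA'=0\}$. It therefore has a unique representation

$$T(A)=\langle\mu(T),A(x)\rangle+\langle\lambda,A'\xi(T)\rangle,\qquad\mu(T)\in\mathbb R^m,\ \xi(T)\in\mathbb R^n.\tag{5}$$

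Note that $\mu(\omega_\sigma)=\lambda$ and $\xi(\omega_\sigma)=0$.

Consider tuples $(\sigma_1,\dots,\sigma_k)$ with a common image under $F$ and distinct points $p_j=(x_j,y_j)$. The $x_j$ are then distinct. Put

$$\mathcal R:=\Big\{(T_j)\in\prod_jC_{\sigma_j}:\sum_j\mu(T_j)=0\Big\},\qquad\mathcal R_0:=\Big\{(T_j)\in\prod_jC_{\sigma_j}:\sum_jT_j=0\Big\}\subset\mathcal R.$$

Call the tuple *bad* if $\mathcal R\ne\{0\}$. A nontrivial relation $\sum c_j\lambda_j=0$ gives the nonzero element $(c_j\omega_{\sigma_j})$ of $\mathcal R$. So it suffices to show that the parameters $u$ of *minimal* bad tuples form a null set. For a minimal bad tuple, an element of $\mathcal R$ with one zero entry is zero.

**Claim.** *For a minimal bad tuple, $\dim\mathcal R_0\le\min\{1,k-1\}$ and $\mathcal R_0\ne\mathcal R$.*

This is clear if $\mathcal R_0=\{0\}$, and in particular if $k=1$. Let $0\ne(T_j)\in\mathcal R_0$ and $\xi_j:=\xi(T_j)$. For an affine function $\ell\colon\mathbb R^n\to\mathbb R$ put

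$$T_j^\ell:=\ell(x_j)T_j+\ell'(\xi_j)\,\omega_{\sigma_j}\in C_{\sigma_j}.$$

By (5), $\sum_j\langle\mu(T^\ell_j),z\rangle=\sum_jT_j(\ell z)=0$ for all $z\in\mathbb R^m$. Hence $(T_j^\ell)\in\mathcal R$.

Suppose that $x_1-x_k\notin\mathbb R\xi_k$. Choose $\ell$ with $\ell(x_k)=\ell'(\xi_k)=0$ and $\ell(x_1)=1$. Then $T_k^\ell=0$, so minimality gives $T_1+\ell'(\xi_1)\omega_{\sigma_1}=0$. Applying $\xi(\cdot)$ yields $\xi_1=0$, and then $T_1=0$. This contradicts minimality.

Thus $\xi_k$ is a nonzero multiple of $x_1-x_k$. The linear map $(T_j)\mapsto\xi_k$ therefore embeds $\mathcal R_0$ in a line. Finally, choose $\ell$ with $\ell(x_k)=0$ and $\ell'(\xi_k)=1$. Then $T_k^\ell=\omega_{\sigma_k}\neq0$ and $\xi(T_k^\ell)=0$, so $(T_j^\ell)\in\mathcal R\setminus\mathcal R_0$. The claim follows.

Now define $\Phi\colon\Sigma^k\to\mathcal A^{k-1}$ by $\Phi:=(F(\sigma_j)-F(\sigma_k))_{j<k}$, and let $P\colon\Sigma^k\to\mathbb R^{m\times n}$ be the $u$-component of $\sigma_k$. A functional $(T_1,\dots,T_{k-1},\Theta)$ annihilates the range of $D(\Phi,P)$ exactly when $T_j\in C_{\sigma_j}$ for $j<k$ and $\Theta-\sum_{j<k}T_j\in C_{\sigma_k}$. Here $\Theta$ is viewed as a functional on $\mathcal A$ that vanishes on constants. Consequently, the range of $D(\Phi,P)$ has codimension $\dim\mathcal R$, and that of $D\Phi$ has codimension $\delta:=\dim\mathcal R_0$.

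At a minimal bad tuple, select all but $\delta$ scalar components of $\Phi$ so that their differentials are independent. Let $W$ be the set on which the selected components vanish and have independent differentials. It is a $C^m$ manifold containing the tuple, and the claim gives

$$\dim W=k(mn+m-1)-(k-1)(mn+m)+\delta=mn+m-k+\delta\le mn+m-1.$$

The tangent space of $W$ at the tuple is $\ker D\Phi$. On this space $DP$ has rank $mn-(\dim\mathcal R-\delta)<mn$. So $u$ is a critical value of $P|_W$. There are only countably many manifolds $W$, and (F2) completes the proof. ∎

**Remark 4.1.** The lemma says that generic projections have normal crossings. The $C^\infty$ case, and the device of discarding redundant equations, are due to Mather [16]. The $C^r$ results in [10, 11] treat $k$-fold points when $r>k(\dim M-m)+m$ and any $k$ points of the source are affinely independent. The claim above removes the latter restriction, and the passage to $\Sigma$ removes the dependence on $\dim M$.

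**Theorem 4.1.** *Assume that $(f,X)$ is $C^{m+1}$-stratified. For almost every $u$, either $\mathrm{Sol}^w(u)=\emptyset$ or the following statements hold:*

*(a) For every $a\in\mathbb R^m$, the set $S(u,a)$ has at most $m$ points.*

*(b) $u$ is stable. In particular, $\mathrm{Sol}$ and $\mathrm{Sol}^w$ are lsc at $u$.*

*Proof.* By Lemma 2.1, we may fix $u\in\Omega$ satisfying the conclusions of Theorem 3.1 and of Lemma 4.1 for the strata of $E$. Fix $a$, normalized by $V(u,a)=0$.

(a): For $x\in S(u,a)$, the point $p=(x,ux+a)$ lies in $E$, and $\pi_up=a$. Since $a\notin\mathrm{int}\,\pi_u(E)$, the restriction of $\pi_u$ to the stratum of $p$ is not a submersion at $p$. So $\pi_u^T\lambda$ is normal to that stratum for some $\lambda\neq0$. By Lemma 4.1 there are at most $m$ such points.

(b): Write $S(u,a)=\{x_1,\dots,x_k\}$. By Lemma 2.2(c) and Theorem 3.1(a), it suffices to prove that $x_1$ is accessible. We may assume $k\ge2$. Put $p_j:=(x_j,ux_j+a)$, and let $\Lambda_j$ be the compact convex set of those $\lambda\in\Lambda$ for which $\pi_u^T\lambda$ is normal at $p_j$ to the stratum of $p_j$. Take small disjoint closed balls $Q_j$ centered at $x_j$, and set $V_j:=V_{Q_j}(u,\cdot)$. We claim that

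$$-\partial V_j(a)\subset\Lambda_j.\tag{6}$$

Let $V_j$ be differentiable at $a'$, and let $x'\in X\cap Q_j$ be a corresponding minimizer. Put $p':=(x',ux'+a'+V_j(a')\mathbf 1)\in E$. As $a'\to a$, we have $x'\to x_j$ and $p'\to p_j$.

The function $V_j\circ\pi_u$ is nonpositive on $E\cap(Q_j\times\mathbb R^m)$. It vanishes at $p'$ and is differentiable there, with gradient $\pi_u^T\nabla V_j(a')$. For $a'$ near $a$, this gradient is therefore normal to the stratum of $p'$. Moreover, $-\nabla V_j(a')\in\Lambda$, because $V_j$ is nonincreasing and $V_j(a'+\tau\mathbf 1)=V_j(a')-\tau$. Whitney's condition now gives (6).

By Lemma 4.1, $\Lambda_1$ is disjoint from the convex hull of $\Lambda_2\cup\dots\cup\Lambda_k$. Choose $z$ and $c$ such that $\langle\cdot,z\rangle>c$ on the first set and $\langle\cdot,z\rangle<c$ on the second. By (6) and (F3), for small $\tau>0$,

$$V_1(a+\tau z)<-c\tau<V_j(a+\tau z),\qquad j=2,\dots,k.$$

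Together with the upper semicontinuity of $S$, this gives $S(u,a+\tau z)\subset Q_1$. Hence $x_1$ is accessible. ∎

## 5 The instability for three or more objectives

**Theorem 5.1.** *Let $m\ge3$ and $0<\gamma<1$. There exist a union $X\subset\mathbb R^m$ of three parallel hyperplanes and a map $f\colon\mathbb R^m\to\mathbb R^m$, locally of class $C^{m-2,\gamma}$, such that:*

*(a) condition (1) holds;*

*(b) for almost every $u$ in a neighborhood of $0$, neither $\mathrm{Sol}$ nor $\mathrm{Sol}^w$ is lsc at $u$.*

*One can instead take $X=\mathbb R^m$, with $f$ of the same class if $m\ge4$ and locally Lipschitz if $m=3$.*

We shall arrange that a point of the middle hyperplane can be a solution only by tying with points of both outer hyperplanes. Certain such ties will occur for almost every parameter and disappear on a dense set of parameters.

The construction needs compact sets $A,B$ and a number $t$ such that $A+B$ lies on a very flat graph while $tB-A$ fills a cube. It combines the idea behind Whitney's counterexample to Sard's theorem [21] with sets having few sums and many differences, as in the arithmetic approach to the Kakeya problem [13].

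### 5.1 Two Cantor sets

Put $d:=m-1$ and $\kappa:=m-2+\gamma$, so that $1<\kappa<d$. Fix $\kappa_1\in(\kappa,d)$. Choose an integer $t\ge7$ so large that $\theta:=\log(7t)/\log(t^2)$ satisfies

$$\nu:=d-\theta(d+\kappa_1)>0.$$

This is possible because $\theta\to1/2$ as $t\to\infty$. Let $q:=t^{-2}$ and $r_l:=\varepsilon_0q^{l/\kappa_1}$, where $\varepsilon_0>0$ is so small that $t^2\sum_{l\ge1}r_l\le1/(2t+2)$. For integers $|k_l|\le3t$ we have

$$\tfrac12q^{l_0}\le\Big|\sum_{l\ge l_0}k_lq^l\Big|\le4tq^{l_0}\qquad\text{if }k_{l_0}\ne0.\tag{7}$$

Given vectors $\eta_l\in\mathbb R^d$ with $\|\eta_l\|\le r_l$, define elements of $\mathbb R^d\times\mathbb R$ by

$$v_{l,0}:=(\eta_l,q^l),\qquad v_{l,i}:=(q^le_i,0),\qquad l\ge1,\ i=1,\dots,d,$$

where $e_i$ are the coordinate vectors. Let $\Gamma$ be the set of sums $\sum k_{l,i}v_{l,i}$ with integer *digits* $|k_{l,i}|\le3t$. Applying (7) to the last coordinate and then to the others, we see that such a sum vanishes only if all its digits do.

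**Lemma 5.1.** *The vectors $\eta_l$ can be chosen so that, for some constant $C$,*

$$|h|\le C\|y\|^\kappa\quad\text{for all }(y,h)\in\Gamma.\tag{8}$$

*Proof.* Choose the $\eta_l$ independently and uniformly in the balls of radii $r_l$. Below, $C$ denotes constants independent of $l$ and $\varepsilon$. For $0<\varepsilon<r_l$, let $\mathcal E_l(\varepsilon)$ be the event that some digit sequence with $k_{l,0}\ne0$ and $k_{j,0}=0$ for $j<l$ gives $\|y\|\le\varepsilon$. Put $R:=r_l/\varepsilon$. For such a sequence write

$$y=k_{l,0}\eta_l+y'+y'',\qquad y':=\sum_{j>l}k_{j,0}\eta_j,\qquad y'':=\sum_{j,i\ge1}k_{j,i}q^je_i.$$

Up to an error $C\varepsilon$, the vector $y'$ is determined by the digits $k_{j,0}$ with $j>l$ and $r_j>\varepsilon$. There are at most $\kappa_1\log R/\log(t^2)$ of them, and each takes at most $7t$ values. This gives at most $R^{\theta\kappa_1}$ possibilities.

Since $\|y\|\le\varepsilon$, we have $\|y''\|\le Cr_l$. By (7), the digits of $y''$ with $q^j>2Cr_l$ vanish. Those with $q^j\le\varepsilon$ contribute at most $C\varepsilon$. The remaining digits give at most $CR^{\theta d}$ possibilities.

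Hence, given $(\eta_j)_{j>l}$, the event forces $\eta_l$ into a union of at most $CR^{\theta(d+\kappa_1)}$ balls of radius $C\varepsilon$. Its probability is therefore at most $CR^{-\nu}$.

Take $\varepsilon_l:=c\,\varepsilon_0q^{l/\kappa}$ with $0<c<1$. Since $\kappa<\kappa_1$, the probabilities of the events $\mathcal E_l(\varepsilon_l)$ sum to at most $Cc^\nu$, which is less than $1$ for small $c$. Choose $(\eta_l)$ outside all these events. If $(y,h)\in\Gamma$, $h\neq0$, and $l$ is the first index with $k_{l,0}\ne0$, then $|h|\le4tq^l$ and $\|y\|>c\,\varepsilon_0q^{l/\kappa}$. This proves (8). ∎

Fix such vectors and let $W:=\big(-\frac1{2t+2},\frac1{2t+2}\big)^m$.

**Lemma 5.2.** *There are compact sets $A_0\subset A$ and $B$ in $\mathbb R^m$, all containing $0$, such that:*

*(a) $(A+B)-(A+B)\subset\Gamma$;*

*(b) almost every $w\in W$ equals $t\beta-\alpha$ for some $\alpha\in A\setminus A_0$ and $\beta\in B$;*

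*(c) if $\alpha\in A$, $\beta\in B$ and $t\beta-\alpha\in\mathbb Q^m$, then $\alpha\in A_0$.*

*Proof.* Let $A_0$ be the set of sums with digits in $\{0,\dots,t-1\}$. Let $\mu$ be the probability measure on $A_0$ given by independent uniform digits. It has no atoms.

The map $(k,k')\mapsto tk'-k$ is a bijection from $\{0,\dots,t-1\}^2$ onto the $t^2$ consecutive integers $1-t,\dots,t^2-t$. A series $\sum k_lq^l$ with independent uniform digits in this range is uniformly distributed on $J:=[-\frac1{t+1},\frac t{t+1}]$. Each number has at most two such expansions.

Let $\alpha,\beta$ be independent with law $\mu$. The last coordinate of $t\beta-\alpha$ is uniform on $J$. Given its digits, the first $d$ coordinates are uniform on a translate of $J^d$ by a vector of norm at most $1/(2t+2)$. So the law of $t\beta-\alpha$ coincides with Lebesgue measure on $W$. In the same way, every point has at most $2^m$ representations $t\beta-\alpha$ with $\alpha,\beta\in A_0$.

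It follows that $Z:=A_0\cap(tA_0-\mathbb Q^m)$ is countable. Choose compact sets $K_j\subset A_0\setminus Z$ with $\mu(\bigcup_jK_j)=1$, and put

$$A:=A_0\cup\bigcup_{j\ge1}(K_j+tv_{j,1}),\qquad B:=A_0\cup\bigcup_{j\ge1}(A_0+v_{j,1}).$$

These sets are compact because $v_{j,1}\to0$.

(a): Every point of $A+B$ has digits in $[0,3t]$.

(b): Almost every $w\in W$ equals $t\beta_0-\alpha_0$ with $\beta_0\in A_0$ and $\alpha_0\in K_j$ for some $j$. Take $\alpha:=\alpha_0+tv_{j,1}$ and $\beta:=\beta_0+v_{j,1}$. One digit of $\alpha$ is at least $t$, so $\alpha\notin A_0$ by uniqueness of digits.

(c): The vectors $v_{j,1}$ are rational. If $\alpha=\alpha_0+tv_{j,1}$ with $\alpha_0\in K_j$, then $t\beta-\alpha\in\mathbb Q^m$ would give $\alpha_0\in Z$, which is false. ∎

A bar will denote the projection from $\mathbb R^d\times\mathbb R$ to $\mathbb R^d$.

**Lemma 5.3.** *There are bounded Lipschitz functions $g_A,g_B,H\in C^{m-2,\gamma}(\mathbb R^d)$, whose graphs contain $A$, $B$, $A+B$, respectively, such that*

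$$g_A(y_1)+g_B(y_2)\le H(y_1+y_2)\quad\text{for all }y_1,y_2\in\mathbb R^d,\tag{9}$$

*with equality exactly when $y_1\in\bar A$ and $y_2\in\bar B$. Each of the three functions satisfies $|g(y')-g(y)|\le C\|y'-y\|^\kappa$ for all $y'\in\mathbb R^d$ and all $y$ in the projection of the corresponding set.*

*Proof.* By (8) and Lemma 5.2(a), $A+B$ is the graph of a function on $\bar A+\bar B$ to which (F4) applies. Let $H$ be its extension. Taylor's formula gives the asserted estimate for $H$.

The graph of $H$ contains $A$ and $B$, since both contain $0$. Thus $H(y_1)+H(y_2)=H(y_1+y_2)$ on $\bar A\times\bar B$. Comparing arbitrary $y_1,y_2$ with nearest points of $\bar A,\bar B$, we obtain

$$H(y_1)+H(y_2)-H(y_1+y_2)\le C\big(\mathrm{dist}(y_1,\bar A)^\kappa+\mathrm{dist}(y_2,\bar B)^\kappa\big).$$

The left side is also bounded.

Let $\chi$ be smooth, positive on $(0,\infty)$, equal to the identity near $0$ and constant for large arguments. By (F4), $\delta_A:=\chi(\Delta_{\bar A}^\kappa)$ is Lipschitz, of class $C^{m-2,\gamma}$, and comparable to $\min\{1,\mathrm{dist}(\cdot,\bar A)^\kappa\}$. Define $\delta_B$ likewise. For large $K$, the functions $g_A:=H-K\delta_A$ and $g_B:=H-K\delta_B$ satisfy

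$$g_A(y_1)+g_B(y_2)-H(y_1+y_2)\le-\delta_A(y_1)-\delta_B(y_2).$$

All the assertions follow. ∎

### 5.2 Proof of Theorem 5.1

Write points of $\mathbb R^m$ as $(x,y)\in\mathbb R\times\mathbb R^d$. Let $D:=\{-1,0,t\}$ and $X:=D\times\mathbb R^d$. Put

$$G_{-1}(y):=\frac{g_A(ty)}t,\qquad G_0(y):=\frac{H((1+t)y)}{1+t},\qquad G_t(y):=g_B(y).$$

Let $G(x,y):=\sum_{j\in D}\chi_j(x)G_j(y)$, where the smooth functions $0\le\chi_j\le1$ have disjoint compact supports and $\chi_j(x)=1$ for $|x-j|\le1/4$. Let $\ell$ be a Lipschitz constant of $G$.

Every nonzero vector of $\mathbf 1^\perp$ has a positive coordinate. So there is a linear isomorphism $L\colon\mathbb R^d\to\mathbf 1^\perp$ with $\max_i(Lz)_i\ge2(\ell+2)\|z\|$ for all $z$. Choose $R>\max\{\|y\|:y\in\bar A+\bar B\}$. Choose a smooth $\vartheta\ge0$ that vanishes for $\|y\|\le R+1$ and equals $\|y\|^2$ for large $y$. Define

$$f(x,y):=Ly+\big(G(x,y)+\vartheta(y)\big)\mathbf 1.$$

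Here $X^\infty=\{0\}\times\mathbb R^d$, and each $f_i$ grows quadratically in $y$, uniformly in $x$. Hence (1) holds.

Every $u\in\mathbb R^{m\times m}$ can be written uniquely as

$$u(x,y)=L(xp_0+Py)+(s_0x+\langle c,y\rangle)\mathbf 1,$$

with $p_0,c\in\mathbb R^d$, $P\in\mathbb R^{d\times d}$ and $s_0\in\mathbb R$. For small $u$ set

$$p:=(I-P)^{-1}p_0,\qquad s:=s_0+\langle c,p\rangle,\qquad w(u):=t(1+t)(p,s).$$

The map $u\mapsto(w(u),P,c)$ is a diffeomorphism near $0$. We restrict it to an open neighborhood of $0$ on which $w(u)\in W$, $\|P\|\le1/2$, $\|c\|\le1$ and $\|u\|<1$. There $\|p\|\le1/t$ and $|s|\le1$. A direct computation gives

$$f^u(x,a+xp)=L(I-P)a+\big(\psi_x(a)+\vartheta(a+xp)-\langle c,a\rangle\big)\mathbf 1,\tag{10}$$

where $a\in\mathbb R^d$ and $\psi_x(a):=G(x,a+xp)-sx$.

**Claim 1.** *Let $\|a\|<R$. If $(0,a)\in\mathrm{Sol}^w(u)$, then*

$$\psi_0(a)\le\min\{\psi_{-1}(a),\psi_t(a)\}.\tag{11}$$

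*Conversely, (11) implies $(0,a)\in\mathrm{Sol}(u)$.*

We have $\vartheta(a+xp)=0$ for $x\in D$. So the first assertion follows from (10) by comparing $(0,a)$ with $(x,a+xp)$. Now assume (11). For $x\in D$ and $a'\in\mathbb R^d$, formula (10) gives

$$\max_i\big(f_i^u(x,a'+xp)-f_i^u(0,a)\big)\ge\big((\ell+2)-\ell-1\big)\|a'-a\|+\psi_x(a)-\psi_0(a)\ge\|a'-a\|.$$

For $a'=a$, the difference of the two values is a nonnegative multiple of $\mathbf 1$. Hence $(0,a)\in\mathrm{Sol}(u)$.

**Claim 2.** *Inequality (11) holds if and only if there are $\alpha\in A$ and $\beta\in B$ with*

$$w(u)=t\beta-\alpha,\qquad a=\frac{\bar\alpha+\bar\beta}{1+t}.$$

*In that case $\bar\alpha=t(a-p)$.*

Put $y_1:=t(a-p)$ and $y_2:=a+tp$. This is the unique solution of the equations $y_1+y_2=(1+t)a$ and $ty_2-y_1=t(1+t)p$. By (9),

$$t\psi_{-1}(a)+\psi_t(a)-(1+t)\psi_0(a)=g_A(y_1)+g_B(y_2)-H(y_1+y_2)\le0.$$

Thus (11) holds exactly when equality holds here and $\psi_{-1}(a)=\psi_t(a)$; all three numbers $\psi_j(a)$ are then equal. By Lemma 5.3, these conditions say that $\alpha:=(y_1,g_A(y_1))\in A$, $\beta:=(y_2,g_B(y_2))\in B$, and $tg_B(y_2)-g_A(y_1)=t(1+t)s$. This is the claim.

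We now prove (b). By Lemma 5.2(b), for almost every small $u$ we have $w(u)=t\beta-\alpha$ with $\alpha\in A\setminus A_0$ and $\beta\in B$. The two claims give a point $(0,a)\in\mathrm{Sol}(u)$ with $\|a\|<R$ and $t(a-p)=\bar\alpha$. Since $A$ lies on a graph,

$$t(a-p)\notin\bar A_0.\tag{12}$$

Choose $u^k\to u$ with $w(u^k)\in\mathbb Q^m$, and let $p^k\to p$ be the corresponding vectors. If $\mathrm{Sol}$ or $\mathrm{Sol}^w$ were lsc at $u$, there would be points $(0,a_k)\in\mathrm{Sol}^w(u^k)$, for large $k$, with $a_k\to a$. By the two claims and Lemma 5.2(c), $t(a_k-p^k)\in\bar A_0$. As $\bar A_0$ is compact, this contradicts (12).

It remains to remove the constraint.

*Case 1: $m=3$.* Add $K\,\mathrm{dist}(x,D)\mathbf 1$ to $f$, with $K>\ell+1$. Then (1) holds on $\mathbb R^m$. Every point outside $X$ is strictly dominated by a nearest point of $X$, so the solution sets are unchanged.

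*Case 2: $m\ge4$.* Add $K\phi(x)\mathbf 1$ to $f$. Here $K$ is large, and $\phi$ is a smooth function that equals $(x-j)^2$ for $|x-j|\le1/4$, $j\in D$, is at least $1/16$ elsewhere, and equals $x^2$ for large $|x|$. Again (1) holds on $\mathbb R^m$. Formula (10) remains valid with $K\phi(x)$ added to $\psi_x$.

Take $u$ and $a$ as above, and put $\xi:=s/(2K)$. We show that

$$\Theta(x):=G(x,a+(x-\xi)p)-sx+K\phi(x)$$

is minimized at $\xi$. If $x=j+\xi+z$ with $j\in D$ and $|x-j|\le1/4$, then the equality of the three numbers $\psi_j(a)$ and Lemma 5.3 give

$$\Theta(x)-\Theta(\xi)=G_j(a+jp+zp)-G_j(a+jp)+Kz^2\ge Kz^2-C|z|^\kappa\ge0,$$

because $\kappa>2$. For the other $x$, the function $\phi(x)$ is at least a positive multiple of $1+|x|$ and $G$ is bounded. So $\Theta(x)>\Theta(\xi)$ if $K$ is large, uniformly in $u$. The estimate in Claim 1 now shows that $(\xi,a)\in\mathrm{Sol}(u)$.

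Suppose that $(x_k,a_k)\in\mathrm{Sol}^w(u^k)$ tends to $(\xi,a)$. For large $k$ we have $|x_k|\le1/4$, so $\phi(x_k+j)=\phi(x_k)$ for $j\in D$. Comparison with the points $(x_k+j,a_k+jp^k)$ gives (11) for $u^k$ and $a_k$. Hence $t(a_k-p^k)\in\bar A_0$, which again contradicts (12). ∎

**Remark 5.1.** These problems satisfy (1), so $\mathrm{Sol}^w$ is usc and compact-valued near $0$. By Fort's theorem [7], it is continuous on a residual set of small parameters. Theorem 5.1 shows that this residual set is Lebesgue null. A problem can therefore be stable for a Baire-generic perturbation and unstable, with probability one, for a random one.

## 6 Conclusions

We have determined for which numbers of objectives a random linear perturbation stabilizes every solvable nonconvex vector optimization problem. With two objectives it always does, assuming only lower semicontinuity and closedness. With three or more objectives it can fail almost surely, even when the asymptotic condition (1) guarantees existence, compactness and upper semicontinuity.

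Smoothness restores stability, and the amount needed depends on the number of objectives rather than the number of variables. The class $C^{m+1}$ is sufficient, while no class $C^{m-2,\gamma}$ with $\gamma<1$ is. Whether $C^{m-1}$ or $C^m$ data suffice for $m\ge3$ is left open.

## References

1. Bednarczuk, E.M.: A note on lower semicontinuity of minimal points. Nonlinear Anal. 50, 285–297 (2002)
2. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
3. Daniilidis, A., Pang, C.H.J.: Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373
4. van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497–540 (1996)
5. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20 (1970)
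6. Federer, H.: Geometric Measure Theory. Springer, Berlin (1969)
7. Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen 2, 100–102 (1951)
8. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615
9. Ichiki, S.: Generic linear perturbations. arXiv:1607.03220
10. Ichiki, S.: Transversality theorems on generic linearly perturbed mappings. arXiv:1806.04839
11. Ichiki, S.: A transversality theorem for multiple-point crossings under generic linear perturbations with Hausdorff measure estimates. arXiv:2510.00576
12. Jiao, L., Lee, J.H., Pham, T.S.: Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983
13. Katz, N.H., Tao, T.: Bounds on arithmetic projections, and applications to the Kakeya conjecture. Math. Res. Lett. 6, 625–630 (1999)
14. Kim, D.S., Pham, T.S., Tuyen, N.V.: On the existence of Pareto solutions for polynomial vector optimization problems. Math. Program. 177, 321–341 (2019)
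15. Klemenc, J., Scagliotti, A.: Trade-off invariance for weighted scalarizations in multi-objective optimization. arXiv:2606.24493
16. Mather, J.N.: Generic projections. Ann. of Math. 98, 226–245 (1973)
17. Nghi, T.V., Kien, L.N., Tuyen, N.V.: On the existence and the stability of solutions in nonconvex vector optimization. arXiv:2502.17974
18. Pascoletti, A., Serafini, P.: Scalarizing vector optimization problems. J. Optim. Theory Appl. 42, 499–524 (1984)
19. Sard, A.: The measure of the critical values of differentiable maps. Bull. Amer. Math. Soc. 48, 883–890 (1942)
20. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
21. Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514–517 (1935)
22. Yu, J.: Essential weak efficient solution in multiobjective optimization problems. J. Math. Anal. Appl. 166, 230–235 (1992)
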